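\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\QED{\hspace*{\fill}$\blacksquare$}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title{\bf Perpetual Blind Calibration of Slowly Drifting Sensors in Lossy Networks of Dimension Greater than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a sensor network with no reference can keep its gains and offsets near their true values indefinitely. Gains and offsets undergo independent zero-mean drift of variance at most $q$ per round, and the noise variance is at most $\sigma^2$. The unknown signal is bounded and exciting in every round, but need not be stationary. The main result concerns undirected networks whose balls of radius $r$ contain on the order of $r^d$ nodes, with $d>1$. For small $q$, a distributed algorithm holds the mean square error of initially calibrated sensors at the optimal level $O(q+\sigma\sqrt q)$, despite measurement noise, link noise and lost messages. It does so forever in an infinite network, and for at least $n^\gamma$ rounds in a network of $n$ nodes, for any fixed $\gamma<1$. Each sensor stores two calibration functions and listens to at most one neighbor per round, following a timetable computed in advance from the graph. For $d=1$ no algorithm can keep the error small. This follows from a second result, valid on every connected undirected network with a common signal and unlimited messages: from round $\sigma/\sqrt q$ on, the minimax error in round $t$ is of order $\min\{1,\sigma\sqrt q+q\sum_{r<t}1/V(r)\}$, where $V(r)$ counts the nodes within $r$ hops.
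\end{abstract}

\section{Introduction}

Calibration limits the useful life of a large sensor network. Inexpensive sensors drift, and there are too many of them to revisit (see the survey \cite{survey}). \emph{Blind calibration} tries to manage with what the sensors themselves report. In \cite{balnow} this is done centrally, using a known signal subspace, and in \cite{bolognani} offsets are removed by consensus. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} introduced a distributed recursion for gains and offsets in which neighbors compare their calibrated outputs, with instrumental variables to cope with noise; see also \cite{async,review}. Their convergence theorems concern constant sensor characteristics and, under noise, vanishing step sizes. Without a reference, they give agreement on \emph{some} gain and offset. The hope behind the method is stronger: that many imperfect sensors can take the place of the reference. Under drift, this means holding the \emph{true} gain and offset for an unlimited time.

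Known results suggest that this hope fails in the plane. For additive errors on lattices, spatially invariant local feedback gives bounded variance only from dimension three on \cite{bamieh}. One extra controller state does not change this \cite{tegling}, and on tree-like fractals the variance grows polynomially with network size \cite{patterson}. Gains behave worse, because their errors multiply. Under neighbor averaging a drifting gain is the partition function of a directed polymer, and it tends to zero on networks of at most quadratic growth, however weak the drift \cite{csy,csz} (see Remark~1).

We show that the critical dimension for blind calibration is \emph{one}. Assume that the drift is small, independent and of zero mean, that the signal is bounded and exciting, and that the network has regular growth of dimension $d>1$. Then neighbors exchanging only calibrated outputs over lossy links, according to a precomputed timetable, can hold every gain and offset forever in an infinite network (Theorem~2). When drift is weaker than noise, even a sensor told the true signal in every round would gain only a constant factor in worst-case error. The signal may vary across the network, provided that two sensors read the same values while they compare outputs. We also find the order of the minimax error on every undirected network, for a common signal and unlimited messages (Theorem~1). It shows that the algorithm is optimal and that nothing works for $d=1$. To our knowledge, neither result has a counterpart in the calibration literature.

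There are three ingredients. The first is an exactly unbiased recursion whose mean is a \emph{scalar} averaging step. It multiplies by an adjugate matrix, as in the regressor mixing of \cite{drem}, and normalizes by an instrument in the spirit of \cite{ssj}. The second is a timetable under which two backward walks started anywhere meet a bounded expected number of times. That this controls multiplicative noise is the second moment method for polymers \cite{bolthausen}. Paths with few intersections were built hierarchically in \cite{bpp}, and multiscale or accelerated gossip for static data appears in \cite{tsianos,berthier}. The third is fault tolerance. The effective step sizes depend on the unknown signal, noise and losses, so no transfer has exactly its planned weight. We let each level of a hierarchy simulate the next one, an idea due to G\'acs \cite{gacs}, and arrange that these errors do not accumulate.

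Section 2 gives the model and the basic recursion. Section 3 treats unlimited communication. Section 4 constructs the timetable and proves the main theorem. The lemmas are proved in the Appendix.

\subsection{Notation and Definitions}

The network is a connected, undirected, locally finite graph with $n\le\infty$ nodes, hop distance $\dist$ and diameter $D\le\infty$. The ball of radius $r$ around $i$ is $B_i(r)$, and
\[
V_i(r)=|B_i(r)|,\qquad \Lambda_i(t)=\sum_{r=0}^{t-1}\frac1{V_i(r)}.
\]
Two disjoint sets of nodes \emph{touch} if an edge joins them. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $\mathbf 1_i$ for the $i$-th unit vector and $\adj$ for the adjugate. A constant $K\ge4$ is fixed throughout. The letter $C$ denotes constants that may change from line to line. They never depend on the network, $t$, $q$ or $\sigma$.

\section{Problem Formulation and the Basic Recursion}

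Time is divided into rounds $t=0,1,\dots$. During round $t$, sensor $i$ has a constant gain $\alpha_i(t)>0$ and offset $\beta_i(t)$. It reads two signal values $x_i(t)\in\mathbb R^2$ and $m\ge2$ auxiliary values $x_i'(t)\in\mathbb R^m$:
\begin{equation}
y_i=\alpha_i(x_i+\eta_i)+\beta_i\mathbf 1,\qquad y_i'=\alpha_i(x_i'+\eta_i')+\beta_i\mathbf 1 .
\end{equation}
Between rounds the sensor drifts, with no restoring force:
\begin{equation}\label{drift}
\alpha_i(t+1)=\alpha_i(t)(1+v_i(t)),\qquad \beta_i(t+1)=\beta_i(t)+\alpha_i(t)w_i(t).
\end{equation}
A calibration function $y\mapsto ay+b$ is identified with the pair $\theta=[a\;\;b]^T$. At sensor $i$ it produces the equivalent gain and offset
\[
\rho=\begin{bmatrix}g\\f\end{bmatrix}=H_i(t)\theta,\qquad
H_i(t)=\begin{bmatrix}\alpha_i(t)&0\\ \beta_i(t)&1\end{bmatrix}.
\]
Its \emph{error} is $e=\rho-[1\;\;0]^T$. Thus we measure distance from the truth, and not only disagreement. We write $e_i(t)$ for the error of the pair $\theta_i(t)$ that sensor $i$ uses, and start from $\theta_i(0)=[1\;\;0]^T$.

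A message to sensor $i$ in round $t$ is corrupted by additive noise $\xi_i(t)\in\mathbb R^2$. It arrives if $u_i(t)=1$ and is lost if $u_i(t)=0$. Let $0<q\le1$ and $\sigma^2\le K$.

\medskip
A1) The elements $e_i(0)$, $(v_i(t),w_i(t))$, $\eta_i(t)$, $\eta_i'(t)$, $\xi_i(t)$, $u_i(t)$, taken over all $i$ and $t$, are independent. The variables $e_i(0),v_i,w_i,\eta_i,\xi_i$ have zero mean, $v_i>-1$, and
\[
E\|e_i(0)\|^2\le\sigma_0^2<\infty,\quad E\{v_i^2+w_i^2\}\le q,\quad
E\|\eta_i\|^2,\,E\|\xi_i\|^2\le\sigma^2,\quad P\{u_i=1\}\ge\tfrac1K .
\]

The distributions are unknown and may vary with $i$ and $t$. Some centering of the drift is unavoidable, since a drift shared by all sensors looks like a change of the signal.

The auxiliary readings serve as an instrument through
\[
\psi(y)=\frac{y_1-y_2}{\sum_{k=1}^m(y_k-\bar y)^2},
\]
where $\bar y$ is the mean of the entries, and $\psi=0$ on constant vectors. Note that $\psi(y_i')=\chi_i/\alpha_i$ with $\chi_i=\psi(x_i'+\eta_i')$.

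\medskip
A2) The signals are deterministic and $x_i(t)\in[-1,1]^2$. For all $i$ and $t$,
\[
E\{\chi_i(t)^2\}\le K,\qquad (x_{i1}(t)-x_{i2}(t))\,E\{\chi_i(t)\}\ge1/K .
\]
Sensors that compare outputs in round $t$ have the same $x_i(t)$.
\medskip

This is the excitation condition. For example, let $m=2$ and $|x_{i1}-x_{i2}|\ge h$, and let each entry of $x_i'+\eta_i'$ lie within $h/4$ of the corresponding entry of $x_i$. Then the inequalities hold for $K\ge16/h^2$. A random signal that is independent of the variables in A1) is covered by conditioning on it.

Put $Y_i=[\,y_i\;\;\mathbf 1\,]\in\mathbb R^{2\times2}$. When sensor $i$ listens to sensor $j$, the latter sends its two calibrated outputs $z_j=Y_j\theta_j$. Sensor $i$ then updates a pair $\vartheta$ by
\begin{equation}\label{rec}
\vartheta^+=\vartheta+\delta\,u_i\,\psi(y_i')\,\adj(Y_i)\,\bigl(z_j+\xi_i-Y_i\vartheta\bigr),
\end{equation}
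where $\delta$ is a constant step size. Let $\mathcal F_t$ be generated by the initial values and the rounds before $t$.

\begin{lemma}\label{l1}
Suppose that A1) and A2) hold and $0\le\delta\le1$. Let $\vartheta$ and $\theta_j$ be $\mathcal F_t$-measurable, with errors $e$ and $e'$. Then the error of $\vartheta^+$ in round $t+1$ is
\begin{equation}\label{step}
e^+=e+\delta c_i(t)(e'-e)+\nu ,
\end{equation}
where $c_i(t)\in[K^{-2},2\sqrt K]$ is deterministic. Given $\mathcal F_t$, the vector $\nu$ has zero mean and depends only on the round-$t$ variables of sensors $i$ and $j$. Moreover,
\begin{equation}\label{nu}
E\{\|\nu\|^2\mid\mathcal F_t\}\le C(q+\delta^2\sigma^2)(1+\|e\|^2+\|e'\|^2)+C\delta^2\|e'-e\|^2 ,
\end{equation}
with $C$ depending only on $K$.
\end{lemma}

A pair that is not updated is covered by taking $\delta=0$ and $e'=e$. From now on the step size is
\begin{equation}\label{delta}
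\delta=\min\{\delta_0,\sqrt q/\sigma\},
\end{equation}
where $\delta_0\le1/(2\sqrt K)$ is a small constant, and $\delta=\delta_0$ if $\sigma=0$. Hence $\delta c_i(t)\le1$, $\delta^2\sigma^2\le q$ and $q/\delta\le q/\delta_0+\sigma\sqrt q$.

\section{Error Analysis: Unlimited Communication}

Here the only restriction is that information travels one hop per round. Thus $\theta_i(t)$ may be any function, possibly randomized, of the readings taken by sensors $j$ in rounds $s\le t-\dist(i,j)$. Let $\mathcal E_i(t)$ be the infimum, over such rules, of the worst-case value of $E\|e_i(t)\|^2$. The worst case is taken over A1) and A2), with $\sigma_0=0$ and a signal $x_j(s)=x(s)$ common to all sensors.

\begin{theorem}\label{t1}
There is $C$, depending only on $K$, such that for every network, every node $i$ and every $t\ge\max\{1,\sigma/\sqrt q\}$,
\[
C^{-1}\min\{1,\sigma\sqrt q+q\Lambda_i(t)\}\le\mathcal E_i(t)\le C\min\{1,\sigma\sqrt q+q\Lambda_i(t)\}.
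\]
The upper bound holds for all $t\ge1$. If $q\le\sigma^2$, the lower bound $C^{-1}\min\{1,\sigma\sqrt q\}$ remains true when the signal is revealed to the sensors.
\end{theorem}
{\bf Proof:} Write $\Lambda=\Lambda_i(t)\ge1$ and $B_s=B_i(t-s)$.

\emph{Lower bound.} Take $v_j=0$ and $w_j\sim N(0,q)$. Let $x=(h+\frac12,h-\frac12)$ and $x'=(h+\frac12,h-\frac12,h,\dots,h)$, with a level $|h(s)|\le\frac12$. The noise vectors will be multiples of $\mathbf 1$. Then $\chi_j=2$, so A2) holds.

First let the noise vanish. Consider the two levels with $h(0)=0$ and
\[
h(s)-h(s-1)=\pm\frac{\lambda}{\Lambda|B_s|}\quad(1\le s\le t),\qquad \lambda^2=\tfrac14\min\{1,q\Lambda\}.
\]
They satisfy $h(t)=\pm\lambda$. The data available to sensor $i$ are equivalent to the independent increments $h(s)-h(s-1)+w_j(s-1)$, for $1\le s\le t$ and $j\in B_s$. The Kullback--Leibler divergence between the two laws is $2\lambda^2/(q\Lambda)\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. So under one of them, any estimate of $h(t)$ is wrong by at least $\lambda$ with probability at least $\frac14$.

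Applying $\theta_i(t)$ to the mean of the two entries of $y_i(t)$ gives the estimate $g\,h(t)+f$. Its squared error is at most $2\|e_i(t)\|^2$. Hence
\[
\mathcal E_i(t)\ge\tfrac1{32}\min\{1,q\Lambda\}.
\]
This proves the lower bound if $\sigma^2<q$.

Now let $q\le\sigma^2$ and reveal that $h\equiv0$. Let $\eta_j$ and $\eta_j'$ be independent $N(0,\sigma^2/2)$ multiples of $\mathbf 1$. Given the data, the path of $\beta_i$ is Gaussian with precision form
\[
\Pi(b)=\frac1q\sum_{s=1}^t(b(s)-b(s-1))^2+\frac4{\sigma^2}\sum_{s=1}^tb(s)^2,\qquad b(0)=0.
\]
The conditional variance of $\beta_i(t)$ is $\omega=\max_b b(t)^2/\Pi(b)$. Take the ramp $b(s)=(1-(t-s)/L)_+$ with $L=\lceil\sigma/\sqrt q\rceil\le t$. It has $\Pi(b)\le1/(qL)+4L/\sigma^2\le9/(\sigma\sqrt q)$, so $\omega\ge\sigma\sqrt q/9$. The conditional mean square error of any pair $[a\;\;b]^T$ is at least $(a-1)^2+a^2\omega\ge\omega/(1+\omega)$. Together the two bounds give the lower estimate.

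\emph{Upper bound.} Sensor $i$ simulates the following procedure from the readings it has collected. In round $s<t$, every $j\in B_s$ applies (\ref{rec}) to $\theta_j$, with $u_j=1$ and $\xi_j=0$, listening to the average of $z_l$ over $l\in B_s$. By linearity and Lemma~\ref{l1},
\[
e_j(s+1)=(1-\delta c_j(s))e_j(s)+\frac1{|B_s|}\sum_{l\in B_s}\bigl(\delta c_j(s)e_l(s)+\nu_{jl}(s)\bigr).
\]
(The term $l=j$ is a null update.) Let $M$, $M'$ and $\bar\nu$ be the maxima of $E\|e_j(s)\|^2$, $E\|e_j(s)-e_l(s)\|^2$ and $E\|\nu_{jl}(s)\|^2$ over the simulation. They are finite by Lemma~\ref{l1}.

Fix $s'\le t$ and $j\in B_{s'}$. Iterating backwards gives
\[
e_j(s')=\sum_{s<s'}\ \sum_{k,l\in B_s}\frac{\pi_s(k)}{|B_s|}\,\nu_{kl}(s).
\]
The $\pi_s$ are deterministic probability vectors, with $\pi_{s'-1}=\mathbf 1_j$ and
\[
\|\pi_{s-1}\|\le(1-\delta/K^2)\|\pi_s\|+2\sqrt K\,\delta\,|B_s|^{-1/2}.
\]
Young's convolution inequality gives $\sum_s\|\pi_s\|^2\le C(1/\delta+\Lambda)$.

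Different rounds are uncorrelated. Within a round, $\nu_{kl}$ and $\nu_{k'l'}$ are uncorrelated unless they share a sensor. So round $s$ contributes at most
\[
\bar\nu\sum_{k\in B_s}(\pi_s(k)+|B_s|^{-1})^2\le4\bar\nu\|\pi_s\|^2 ,
\]
and $M\le C(1/\delta+\Lambda)\bar\nu$.

Each row of the averaging matrix dominates $\delta/K^2$ times the uniform distribution on $B_s$. The $\ell^1$ distance between the vectors $\pi_s$ belonging to two sensors therefore contracts by $1-\delta/K^2$ per round. Hence $M'\le C\bar\nu/\delta$. Now (\ref{nu}) gives $\bar\nu\le Cq(1+M)+C\delta\bar\nu$. For small $\delta_0$ the last term is absorbed, and
\[
M\le C(\sigma\sqrt q+q\Lambda)(1+M).
\]
If the coefficient of $1+M$ is at most $\frac12$, the bound follows. Otherwise use $\theta_i(t)=0$, whose squared error is $1$. \QED

\begin{corollary}
Fix $\sigma$. Then $\sup_t\mathcal E_i(t)\to0$ as $q\to0$ if and only if $\sum_r1/V_i(r)<\infty$. If the sum diverges, then $\liminf_t\mathcal E_i(t)\ge1/C$ for every $q>0$.
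\end{corollary}

\section{Error Analysis: Local Messages over Lossy Links}

The rule of Section 3 needs unbounded memory and messages. We now reach the same accuracy by exchanging only calibrated outputs, on networks with a well-defined dimension.

\medskip
A3) For some $d>1$, all $i$ and all $1\le r\le D$, we have $K^{-1}r^d\le V_i(r)\le Kr^d$.
\medskip

For a suitable $K$, this covers square grids ($d=2$), Sierpi\'nski gaskets and Vicsek trees. It also covers planar deployments with a minimum spacing, bounded holes and a large enough radio range. In this section, constants may depend on $K$, $d$ and a fixed exponent $\gamma\in(0,1)$.

\subsection{The Algorithm}

Rounds are grouped into \emph{epochs} of $\ell=\lceil K^2\delta^{-1}\ln(1/\varepsilon)\rceil$ rounds, where $\varepsilon\le\frac13$ is a constant chosen below. A \emph{timetable} assigns to each epoch a set of disjoint ordered pairs $(i,j)$ of neighbors, each with a weight $p\in(0,1]$. For each such pair:
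\begin{enumerate}
\item sensor $i$ makes a working copy $\vartheta_i=\theta_i$;
\item in each round of the epoch it updates $\vartheta_i$ by (\ref{rec}), listening to $j$;
\item at the end of the epoch it replaces $\theta_i$ by $(1-p)\theta_i+p\vartheta_i$.
\end{enumerate}
No other changes are made.

By (\ref{step}), the mean effect of epoch $s$ is a stochastic matrix $W(s)$. For each pair,
\begin{equation}\label{W}
W_{ij}(s)=p(1-\varepsilon_{i,s}),\qquad W_{ii}(s)=1-W_{ij}(s),
\end{equation}
and the other rows are those of the identity. Here $\varepsilon_{i,s}=\prod_t(1-\delta c_i(t))$, the product being over the epoch. These numbers are unknown, and we use only that they lie in $[0,\varepsilon]$.

For a node $i$ and $0\le s\le S$, put
\begin{equation}\label{pi}
\pi_s=\mathbf 1_i^TW(S-1)\cdots W(s).
\end{equation}
This is the law of a \emph{walker} that starts at $i$ and follows epochs $S-1,S-2,\dots,s$, in that order. The quantity $\sum_s\|\pi_s\|^2$ is the expected number of meetings of two independent walkers. We need it to be bounded for all $i$ and all $\varepsilon_{i,s}$.

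\subsection{Construction of the Timetable}

The construction is described in the order experienced by the walker, and reversed at the end. It uses a connected version of the dyadic cubes of \cite{christ}.

\begin{lemma}\label{l2}
Suppose that A3) holds. There is an integer $C_0=C_0(K,d)$ such that the following holds for all sufficiently large integers $R$, with $N=\lfloor R^d/C_0\rfloor$. There are nested partitions $\mathcal P_k$ of the nodes into \emph{cells}, for all $k\ge0$ with $R^k\le D$, where $\mathcal P_0$ consists of singletons, and:
\begin{enumerate}
\item[(a)] Each cell touches at most $C_0$ cells of its level.
\item[(b)] The level-$k$ subcells of each $Q\in\mathcal P_{k+1}$ form a tree $\mathcal T_Q$ of diameter at most $C_0R$, in which adjacent subcells touch.
\item[(c)] One edge splits $\mathcal T_Q$ into two \emph{halves}. Each half contains $N$ marked leaves of $\mathcal T_Q$, called \emph{stores}, and neither end of that edge is a store.
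\item[(d)] Any two touching cells of $\mathcal P_{k+1}$ are joined by a \emph{bridge}: a pair of touching subcells, neither of which is a store.
\end{enumerate}
\end{lemma}

A \emph{level-$k$ step} is a set, possibly empty, of disjoint ordered pairs $(Q,Q')$ of touching level-$k$ cells, each with a weight $p\in(0,1]$. Its \emph{nominal} action moves a walker from $Q$ to $Q'$ with probability $p$, and leaves all other walkers in their cells. A move is \emph{sure} if $p=1$, and is a \emph{coin} otherwise. A level-$0$ step is one epoch of a timetable.

Fix $d'$ with $\max\{1,\gamma d\}<d'<d$. Put $\tau=\lceil R^{d'}\rceil$, so that $\tau\le N$ for large $R$.

\medskip
\emph{Pours.} Let $\mathcal S$ and $\mathcal D$ be the two halves of one tree $\mathcal T_Q$, or two trees $\mathcal T_Q$ and $\mathcal T_{Q'}$ joined by their bridge. Orient the edges of the joint tree towards the connecting edge in $\mathcal S$, across it, and away from it in $\mathcal D$. Color the edges properly with $C_0$ colors. A \emph{pour} of weight $p$ is a sequence of level-$k$ steps, in which step number $s$ uses only edges of color $s\bmod C_0$, as follows.
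\begin{itemize}
\item An edge leaving a vertex of $\mathcal S$ that is not a store is used with weight $1$ at every step of its color.
\item At a vertex of $\mathcal D$, list the outgoing edges that lead to stores in the cyclic order of colors following the color of the incoming edge. Let $n_1,\dots,n_l$ be the numbers of stores beyond them. The $j$-th edge is used with weight $n_j/(n_j+\dots+n_l)$ at every step of its color.
\item The edge leaving a store of $\mathcal S$ is used \emph{once}, with weight $p$. These stores are divided into $\tau$ batches of size at most $3N/\tau$. The steps are chosen so that a walker leaving a store of batch $b$ nominally crosses the connecting edge at step $s_0+bC_0$.
\end{itemize}
The nominal travel time from a store to the connecting edge is deterministic and at most $CR$. So the last rule can be met with some $s_0\le CR$ of the color of the connecting edge. All pours are given a common length $T_0$, with $\tau\le T_0\le C(\tau+R)$, long enough for the journeys to finish. The rules give three properties.

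\begin{enumerate}
\item[(P1)] No move leads out of $\mathcal D$, or out of a store of $\mathcal D$.
\item[(P2)] Suppose that no sure move fails. Then a walker that starts in $\mathcal S$ outside the stores, or that leaves its store, ends in a store of $\mathcal D$. This holds whatever the outcomes of the coins in $\mathcal D$, since the last weight in each list is $1$.
\item[(P3)] Under the nominal action, such a walker travels for at most $CR$ steps and ends uniformly distributed on the stores of $\mathcal D$. Walkers that started in stores and are at the same non-store vertex at the same time belong to the same batch.
\end{enumerate}
For the last claim, note that two such walkers in $\mathcal S$ have the same crossing time. In $\mathcal D$, the batches reach a given vertex $C_0$ steps apart, and each leaves before the next arrives.

\medskip
\emph{Expansion.} A level-$(k+1)$ step is replaced by the following $T=4T_0+1$ steps of level $k$:
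\begin{enumerate}
\item In every cell $Q$, pour with weight $1$ from the first half to the second, and then back. We call this the \emph{refresh}.
\item For every pair $(Q,Q')$ of weight $p$, pour from $\mathcal T_Q$ to $\mathcal T_{Q'}$ with weight $p$.
\item Repeat this pour for the pairs with $p=1$, while the others wait.
\item Finish with one empty step.
\end{enumerate}
Simultaneous pours use disjoint trees, so these are valid level-$k$ steps. Repeating the replacement expands a level-$k$ step into $T^k$ steps of level $0$.

Let $\mathcal W_k$ be the full expansion of the empty level-$k$ step, written in reverse order. By item 4, $\mathcal W_k$ is an initial segment of $\mathcal W_{k+1}$. If $n=\infty$, the timetable is the union of the $\mathcal W_k$. If $n<\infty$, it repeats $\mathcal W_{k^*}$ periodically, where $k^*$ is the top level. In both cases, each block of epochs $[jT^k,(j+1)T^k)$, read backwards, is the expansion of a level-$k$ step. The timetable depends only on the graph and on $K,d,\gamma$.

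The next lemma says that every level performs its steps almost nominally. Sure moves become more reliable through repetition. Coins do not, but each is decided by a single coin of the level below, so their bias stays bounded.

\begin{lemma}\label{l3}
Let $\varepsilon\le1/(2T^2)$. Let a walker start at any node and follow the expansion of a level-$k$ step, with any probabilities of the form (\ref{W}). If its cell is not the first member of a pair, it stays in that cell. If it starts in the first member of a pair $(Q,Q')$ of weight $p$, it stays in $Q\cup Q'$. It then ends in $Q'$ with a probability within $2^{-k}\varepsilon$ of $1$ if $p=1$, and within $5T\varepsilon$ of $p$ otherwise.
\end{lemma}

\begin{lemma}\label{l4}
Suppose that A3) holds. The constants $R$ and $\varepsilon$ can be chosen, depending only on $K,d,\gamma$, so that for every $i$, every $S\le n^\gamma$ and all $\varepsilon_{j,s}\in[0,\varepsilon]$, the vectors (\ref{pi}) satisfy
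\[
\sum_{s=0}^S\|\pi_s\|^2\le C.
\]
If $n=\infty$, then also $\sum_{0\le s\le S-4T^k}\|\pi_s\|^2\le C2^{-k}$ for every $k$.
\end{lemma}

\subsection{The Main Theorem}

\begin{theorem}\label{t2}
Suppose that A1)--A3) hold, and let $0<\gamma<1$. There are positive constants $\delta_0$, $q_0$ and $C$, depending only on $K,d,\gamma$, with the following property. If $q\le q_0$, the algorithm of Sections 4.1 and 4.2, with the step size (\ref{delta}), satisfies
\begin{equation}\label{main}
E\|e_i(t)\|^2\le2\sigma_0^2+C(q+\sigma\sqrt q)
\end{equation}
for all sensors $i$ and all $t\le n^\gamma/\delta$. If $n=\infty$, this holds for all $t$, and the initial errors are forgotten:
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\ \sup_iE\|e_i(t)\|^2\le C(q+\sigma\sqrt q).
\end{equation}
\end{theorem}
{\bf Proof:} Fix $R$ and $\varepsilon$ as in Lemma~\ref{l4}. Let $M(t)$ be the supremum of the mean square errors in round $t$ of all stored pairs, including working copies. By Lemma~\ref{l1}, each round applies a deterministic stochastic matrix to these errors and adds martingale differences $\nu$. The copying and mixing between epochs apply further stochastic matrices, without noise. By (\ref{nu}) and (\ref{delta}), each noise term in round $t$ satisfies
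\begin{equation}\label{nubar}
E\|\nu\|^2\le C\bigl(q+(q+\delta^2)M(t)\bigr).
\end{equation}
In particular, $M(t)$ is finite for each $t$.

Take a stored pair in a round $t\le n^\gamma/\delta$, and let $S$ be the epoch containing $t$. Since $\ell\ge1/\delta$, we have $S\le n^\gamma$. Expand the error of this pair backwards into initial errors and noise terms. At the beginning of epoch $s\le S$, the weights form a probability vector $\bar\pi_s$ on the sensors. The sequence $(\bar\pi_s)$ is a convex combination of at most two sequences of the form (\ref{pi}). By convexity it obeys the bounds of Lemma~\ref{l4}.

In epoch $s$ the sensors fall into groups of size one or two: the pairs of the timetable and the remaining singletons. Weight never passes between groups during the epoch. So in each of its rounds, the total weight on a group $G$ is $\bar\pi_s(G)$. Noise terms from different groups, or from different rounds, are uncorrelated. Within a group we use Minkowski's inequality. One round of epoch $s$ therefore contributes at most
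\[
\sum_G\bar\pi_s(G)^2\le2\|\bar\pi_s\|^2
\]
times the bound (\ref{nubar}). The initial errors are independent and centered. Writing $s(t')$ for the epoch of round $t'$, we obtain
\begin{equation}\label{renew}
E\|e(t)\|^2\le\sigma_0^2\|\bar\pi_0\|^2+C\sum_{t'<t}\|\bar\pi_{s(t')}\|^2\bigl(q+(q+\delta^2)M(t')\bigr).
\end{equation}
By Lemma~\ref{l4}, $\sum_{t'<t}\|\bar\pi_{s(t')}\|^2\le C\ell\le C/\delta$. Hence
\[
M(t)\le\sigma_0^2+C_1q/\delta+C_1(q/\delta+\delta)\max_{t'<t}M(t'),
\]
where $C_1$ does not depend on $\delta_0$.

Choose $\delta_0\le1/(4C_1)$. Then choose $q_0$ so that $q_0/\delta_0+\sqrt{Kq_0}\le1/(4C_1)$. The coefficient of the maximum is now at most $\frac12$, and induction on $t$ gives $M(t)\le2\sigma_0^2+2C_1q/\delta$. This is (\ref{main}).

Let $n=\infty$, so that $M$ is bounded. By the second part of Lemma~\ref{l4}, $\|\bar\pi_0\|^2\to0$ as $t\to\infty$. Also, the rounds more than $U$ before $t$ contribute to (\ref{renew}) an amount that tends to zero as $U\to\infty$. Both statements are uniform in the sensor, and the second is uniform in $t$. Hence $\limsup M\le C_1q/\delta+\frac12\limsup M$, which gives (\ref{limsup}). \QED

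\begin{corollary}
Consider an infinite network with $K^{-1}r^d\le V_i(r)\le Kr^d$ for all $i$ and $r\ge1$. Let $\sigma_0=0$ and let the signal be common to all sensors. If $d>1$ and $q\le q_0$, the algorithm is minimax optimal up to a constant factor, at every sensor and for every $t\ge\max\{1,\sigma/\sqrt q\}$. If $d=1$, then $\liminf_t\mathcal E_i(t)\ge1/C$ for every $q>0$.
\end{corollary}
{\bf Proof:} For $d>1$, compare (\ref{main}) with Theorem~\ref{t1}, using $\Lambda_i(t)\ge1$. For $d=1$, the sum $\Lambda_i(t)$ diverges. \QED

\medskip
\textbf{Remark 1} Plain neighbor averaging does not suffice. Without noise, and with exact transfers, it gives the gains
\[
g(t+1)={\rm diag}\{1+v_i(t)\}\,Pg(t),\qquad g(0)=\mathbf 1,
\]
where $P$ is the simple random walk matrix. Let the factors $1+v_i(t)$ be i.i.d., nonconstant and bounded away from $0$ and $\infty$. After time reversal, and apart from one factor, $g_i(t)$ is a normalized polymer partition function. On infinite graphs with $V_i(r)\le Kr^2$ it tends to zero in probability, for every drift strength (\cite{csy} for the lattice, and \cite[Remark 2.17]{csz} in general). So for $1<d\le2$, averaging loses the signal altogether on networks that Theorem~\ref{t2} keeps calibrated.

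\medskip
\textbf{Remark 2} The horizon in Theorem~\ref{t2} is nearly the longest possible. In a finite network $\Lambda_i(t)\ge t/n$. By Theorem~\ref{t1}, the minimax error in a round $t\ge Ln/\delta$, with $L\ge1$, is at least of order $\min\{1,L(q+\sigma\sqrt q)\}$. Thus $n^\gamma$ cannot be replaced by anything that grows faster than $n$.

\section{Conclusion}

Under small independent zero-mean drift and an exciting bounded signal, an infinite network of regular dimension greater than one can serve as its own reference. Two stored calibration functions per sensor and lossy exchanges of outputs are enough to reach the minimax accuracy. In dimension one this is impossible. With unlimited messages, the exact criterion on any network is $\sum_r1/V_i(r)<\infty$.

The algorithm needs a common round counter and a timetable computed from the graph, and its constants have not been optimized. We do not know whether bounded memory and messages suffice on irregular networks that satisfy only a lower bound on ball growth. It is also open whether the timetable can be replaced by a rule that does not know the graph.

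\section{Appendix}

\subsection{Proof of Lemma 1}

We omit the argument $t$. Let $x$ be the common signal of the two sensors. Put $X=[\,x\;\;\mathbf 1\,]$ and $X_i=[\,x+\eta_i\;\;\mathbf 1\,]$, so that $Y_i=X_iH_i$. Let $\rho=H_i\vartheta$ and $\rho'=H_j\theta_j=[g'\;\;f']^T$. Then
\[
H_i\adj(Y_i)=\alpha_i\adj(X_i),\qquad z_j=X_i\rho'+g'(\eta_j-\eta_i).
\]
Since $\psi(y_i')=\chi_i/\alpha_i$, the vector $\rho^\circ=H_i\vartheta^+$ equals
\[
\rho^\circ=\rho+\delta u_i\chi_i\bigl[\det(X_i)(\rho'-\rho)+\zeta\bigr],\qquad
\zeta=\adj(X_i)(g'\eta_j+\xi_i)-g'\adj(X_i)\eta_i .
\]
The only term that could create a bias is the one quadratic in $\eta_i$. It vanishes identically:
\[
\bigl(\adj(X_i)-\adj(X)\bigr)\eta_i=\begin{bmatrix}0&0\\-\eta_{i2}&\eta_{i1}\end{bmatrix}\begin{bmatrix}\eta_{i1}\\ \eta_{i2}\end{bmatrix}=0 .
\]
By independence, and since $\sigma^2\le K$, the vector $\zeta$ has conditional mean zero and conditional second moment at most $C\sigma^2(1+g'^2)$. Also $\det X_i=x_1-x_2+\eta_{i1}-\eta_{i2}$ has mean $x_1-x_2$ and second moment at most $C$. The factor $u_i\chi_i$ is independent of both. Hence $E\{\rho^\circ\mid\mathcal F_t\}=\rho+\delta c_i(\rho'-\rho)$, with
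\[
c_i=P\{u_i=1\}(x_1-x_2)E\{\chi_i\}\in[K^{-2},2\sqrt K].
\]
The conditional variance of $\rho^\circ$ is at most $C\delta^2(\|e'-e\|^2+\sigma^2(1+g'^2))$.

Finally, (\ref{drift}) gives $H_i(t+1)\vartheta^+=\rho^\circ+g^\circ[v_i\;\;w_i]^T$, where $g^\circ$ is the first entry of $\rho^\circ$. The drift is independent of $\rho^\circ$. So the added term is centered, and its conditional second moment is at most $Cq(1+\|e\|^2+\|e'\|^2)$. This proves (\ref{step}) and (\ref{nu}).

\subsection{Proof of Lemma 2}

Let $Z_k$ be a maximal set of nodes with mutual distances at least $R^k$. We show by induction that each level-$k$ cell contains exactly one point of $Z_k$ and has diameter at most $C_1R^k$. The constant $C_1=C_1(K,d)$ is fixed at the end. The case $k=0$ is trivial.

Write $r=R^k$ and assume $Rr\le D$. Balls of radius $r/3$ around the points of $Z_k$ are disjoint, and each cell has at most $K(C_1r)^d$ nodes. So A3) gives the following counts for $\lambda\ge1$:
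\begin{itemize}
\item a ball of radius $\lambda r$ meets at most $C\lambda^d$ cells, and at least $\lambda^d/C$ cells if $\lambda r\le D$;
\item a path of length at most $\lambda r$ meets at most $C\lambda$ cells, as one sees by cutting it into pieces of length $r$.
\end{itemize}
The upper count for balls holds at every level and implies (a).

\emph{Cores with many leaves.} Fix $z\in Z_{k+1}$ and put $B=B_z(Rr/8)$. Let $\lambda\le R$ be an integer, and let $Y\ni z$ be a maximal $\lambda r$-separated subset of $B$. Then $|Y|\le C(R/\lambda)^d$.

Give each $y\in Y\setminus\{z\}$ a parent in $Y$. If $\dist(y,z)\le2\lambda r$, the parent is $z$. Otherwise, go a distance $2\lambda r$ along a geodesic from $y$ to $z$, and take a point of $Y$ within $\lambda r$ of the node reached. This parent is within $3\lambda r$ of $y$, and closer to $z$ by at least $\lambda r$. Join each $y$ to its parent by a geodesic. The cell of $z$ and the cells meeting these geodesics form the \emph{backbone}.

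The backbone has at most $C\lambda^{1-d}R^d$ cells, with $C$ independent of $\lambda$. Since $d>1$, we can fix $\lambda$, independently of $R$, so that this is at most half the number of cells meeting $B$. Every backbone cell is joined to the cell of $z$ by a chain of at most $CR$ touching backbone cells. Every cell meeting $B$ is within $C\lambda$ touching steps of the backbone.

Take a breadth-first spanning tree of the backbone, rooted at the cell of $z$. Attach the remaining cells meeting $B$ by a breadth-first forest rooted at the backbone, keeping only the branches that lead to them. This forest has depth at most $C\lambda$ and at least $R^d/C$ vertices outside the backbone. The resulting tree, the \emph{core} of $z$, therefore has at least $R^d/C$ leaves and depth at most $CR$. For large $R$ it lies within distance $Rr/3$ of $z$, so different cores are disjoint.

\emph{Completion.} By A3), $Z_{k+1}$ can be colored with $C_2$ colors so that points of the same color are more than $4Rr$ apart. Here $C_2$ depends on $K$ and $d$, but not on $C_1$. Let $U_z$ be the set of level-$k$ cells meeting $B_z(Rr)$. For $R\ge C_1$ it lies within distance $2Rr$ of $z$, so sets of the same color are disjoint. Any two of its cells are joined by a chain of at most $CR$ touching cells of $U_z$. The sets $U_z$ cover all cells, and each contains a core cell.

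Process the colors in turn. In each $U_z$ of the current color, attach the unassigned cells by a breadth-first forest inside $U_z$, rooted at the cells already assigned. Each new cell joins the tree of its root. One color increases the depth of a tree by at most $CR$. It increases the distance of the tree's nodes from its center by at most $4Rr$.

The final trees define $\mathcal P_{k+1}$. Their cells have diameter at most $(2+8C_2)Rr$, so we take $C_1=2+8C_2$. This closes the induction and proves (b). Attaching vertices never decreases the number of leaves, so each tree has at least $R^d/C$ of them.

\emph{Stores.} Choose one bridge for each pair of touching level-$(k+1)$ cells. By (a), this uses at most $C$ leaves of each tree. At least $R^d/C$ free leaves remain when $R$ is large. There is a vertex none of whose branches contains more than half of the free leaves. Since degrees are bounded, its largest branch contains a fixed fraction of them. The edge to that branch splits the tree as required, and we mark $N$ free leaves on each side. As $N\ge2$, neither end of this edge is a leaf. Taking $C_0$ large enough gives (c) and (d).

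\subsection{Proof of Lemma 3}

The confinement statements follow by induction, since a refresh stays inside a cell and a pour uses only $Q\cup Q'$. Let $\varepsilon_k$ and $\kappa_k$ be the largest deviations from the nominal probability for sure moves and for coins at level $k$. The maxima are over all starting nodes and all perturbations. By (\ref{W}), $\varepsilon_0,\kappa_0\le\varepsilon$. By the Markov property, these bounds also hold conditionally on the walker's past.

Consider a level-$(k+1)$ pair with $p=1$. By (P2), a walker anywhere in $Q$ can fail to reach $Q'$ during a pour only if a sure move fails. This has conditional probability at most $T\varepsilon_k$. The pour is made twice, and by (P1) a walker in $Q'$ stays there. Hence
\[
\varepsilon_{k+1}\le(T\varepsilon_k)^2\le\varepsilon_k/2 ,
\]
and $\varepsilon_k\le2^{-k}\varepsilon$ by induction.

Now let $p<1$. Let $F$ be the event that one of the walker's sure moves fails during the $T$ steps, so $P(F)\le T\varepsilon_k$. Let $J$ be the event that the walker is in a store after the refresh. By (P1) and (P2), $J^c\subset F$. On $J$, the walker waits in its store until the single step at which the edge of that store is used. Let $J'\subset J$ be the event that it then leaves. We have $|P(J')-pP(J)|\le\kappa_k$. Outside $F$, the walker ends in $Q'$ exactly when $J'$ occurs. Therefore
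\[
\kappa_{k+1}\le\kappa_k+2T\varepsilon_k .
\]
Summing gives $\kappa_k\le\varepsilon+4T\varepsilon\le5T\varepsilon$.

\subsection{Proof of Lemma 4}

Put $I_k(s)=\sum_{Q\in\mathcal P_k}\pi_s(Q)^2\le1$, so that $I_0(s)=\|\pi_s\|^2$. Let $s^*$ be a multiple of $T^{k+1}$ with $2T^{k+1}\le s^*\le S$. We claim that
\begin{equation}\label{key}
\sum_sI_k(s)\le\tfrac12I_{k+1}(s^*),
\end{equation}
where $s$ runs over the $T$ multiples of $T^k$ in $[s^*-2T^{k+1},s^*-T^{k+1})$. Going backwards from $s^*$, the walker performs two level-$(k+1)$ steps. These $s$ are the ends of the $T$ substeps of the second one.

\emph{Nominal motion.} Start a walker in any subcell of $Q\in\mathcal P_{k+1}$, and let the level-$k$ steps act nominally. Let $\mu_s^0$ be the law of its subcell. After the first refresh it is uniform on $N$ stores, wherever it started. From then on it is in a store at the beginning of every pour.

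At most six more pours follow. By (P3), each adds at most $1/N$ to the probability of any store. So no store has probability above $7/N$, and no batch has probability above $21/\tau$. By (P3) again, no other subcell has probability above $21/\tau$, and the walker spends at most $CR$ substeps outside the stores. Therefore
\[
\sum_s\|\mu_s^0\|^2\le\frac{7T}N+\frac{CR}\tau ,
\]
with $C$ independent of $R$.

\emph{Actual motion.} Let $\mu_s^Q$ be the actual law of the level-$k$ cell of the walker, given that it is in $Q$ at time $s^*$. By Lemma~\ref{l3}, each substep has, given the past, a law within total variation $5T\varepsilon$ of the nominal one. Couple the two motions over the $2T$ substeps. This gives $\|\mu_s^Q-\mu_s^0\|\le20T^2\varepsilon$, and so
\[
\sum_s\|\mu_s^Q\|^2\le\frac{14T}N+\frac{2CR}\tau+800\,T^5\varepsilon^2 .
\]
We have $T\le CR^{d'}$, $\tau\ge R^{d'}$ and $1<d'<d$. The first two terms therefore tend to zero as $R\to\infty$. Choose $R$, and then $\varepsilon\le1/(2T^2)$, so that the right side is at most $\frac18$.

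In one level-$(k+1)$ step, a cell contains only walkers that started in it or in its partner. So each subcell is charged by at most four of the laws $\mu_s^Q$. By the Cauchy--Schwarz inequality,
\[
I_k(s)=\Bigl\|\sum_Q\pi_{s^*}(Q)\mu_s^Q\Bigr\|^2\le4\sum_Q\pi_{s^*}(Q)^2\|\mu_s^Q\|^2 .
\]
Summing over $s$ proves (\ref{key}).

\emph{Summing over levels.} Let $\Sigma_k(U)$ be the sum of $I_k(s)$ over the multiples $s$ of $T^k$ in $[0,S-U]$. Every such $s$ with $s\le S-U-2T^{k+1}$ occurs in (\ref{key}) for exactly one $s^*$, and this $s^*$ is at most $S-U$. The interval $(S-2T^{k+1},S]$ contains at most $2T$ multiples of $T^k$. Hence
\[
\Sigma_k(U+2T^{k+1})\le\tfrac12\Sigma_{k+1}(U),\qquad
\Sigma_k(0)\le2T+\tfrac12\Sigma_{k+1}(0).
\]
Trivially, $\Sigma_k(0)\le1+S/T^k$.

If $n=\infty$, iterating the second inequality gives $\Sigma_k(0)\le4T$ for all $k$. Since $2(T+\dots+T^k)\le4T^k$, iterating the first gives $\Sigma_0(4T^k)\le2^{-k}\cdot4T$.

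If $n<\infty$, we obtain $\Sigma_0(0)\le4T+1+S/T^{k^*}$. Here $T\ge R^{d'}$, $R^{k^*}>D/R$ and $n\le KD^d$. Thus $T^{k^*}\ge(D/R)^{d'}\ge n^\gamma/C$, and $\Sigma_0(0)\le C$ for $S\le n^\gamma$.

\end{document}
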